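\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\def\prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\1{{\mathbf 1}}
\def\ub{\textnormal{UB}}
\def\tv{\textnormal{TV}}

\title{Limits of FKG Upper Bounds on the Influence\\ in Independent Cascade Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonbacktracking upper bound of Abbe, Kulkarni and Lee on the influence in the independent cascade model follows from four rules applied to increasing functions of the edges: nonnegative linear combination, the Fortuin--Kasteleyn--Ginibre (FKG) inequality, independence, and conditioning on an edge. This paper shows how far any upper bound derived from these rules can go on directed networks. For all $\log_2 n\le K\le n$, we construct an acyclic network with $n$ nodes, one seed, and in- and out-degrees at most three, whose influence is at most $K^{1+o(1)}$, but on which $2^K$ applications of the rules cannot prove any bound below $n/4$. The result is unconditional. It is nearly tight: on networks of bounded degree, truncated enumeration of the same size is within a factor $O(n/K)$ of the influence.
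\end{abstract}

\section{Introduction}
In the independent cascade model~\cite{kkt}, an infection starts at a set of seeds and crosses each edge of a network independently. The \emph{influence} is the expected number of nodes that it reaches. The influence is $\#$P-hard to compute~\cite{cww}. It can be approximated by sampling, and so can the probability of reaching a given node~\cite{ffg}, but sampling does not produce a bound that is certain to hold.

Several works have therefore looked for guaranteed upper bounds. Spectral bounds were given by Draief et al.~\cite{dgm} and by Lemonnier et al.~\cite{lsv}, and message passing bounds by Karrer and Newman~\cite{kn} and by Lokhov and Saad~\cite{ls}. Abbe, Kulkarni and Lee~\cite{akl} combined nonbacktracking walks with the FKG inequality to obtain the bound NB-UB. They proposed two ways to spend more time for more accuracy. One is a tunable bound that treats short paths exactly. The other, which they left open, is to use $r$-nonbacktracking walks. One could also regroup the paths, solve subnetworks exactly, or condition on well-chosen edges. A bad example for one such bound says little about the others, so a limit on the method has to hold for all of them at once.

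The closest lower bounds that we know come from knowledge compilation. Beame et al.~\cite{blrs} proved exponential lower bounds for computing probabilities exactly by conditioning and independence. Recently, $2^{\Omega(n)}$ lower bounds were proved for exact representations of two-terminal connectivity by d-DNNF circuits~\cite{lineages}. De Colnet and Mengel~\cite{dcm} proved lower bounds for approximating linear codes by such circuits. These models permit negation, which ours does not, but they allow probabilities to be multiplied only across disjoint sets of variables. The FKG inequality removes exactly this restriction, as do the related dissociation bounds of Gatterbauer and Suciu~\cite{gs}. The earlier lower bounds therefore do not apply to it.

In this paper, we define an \emph{FKG derivation} as a sequence of upper bounds on expectations of increasing functions, each obtained from earlier ones by nonnegative linear combination, FKG, independence, or conditioning on an edge. We prove that, over directed networks with $n$ nodes and out-degree at most three, the worst-case ratio between the best bound of size $2^K$ and the influence is
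\begin{equation}\label{eq:tradeoff}
n/K^{1+o(1)},\qquad \log_2 n\le K\le n .
\end{equation}
Hence derivations of a given polynomial size can be stuck at $n/4$ when the influence is $(\log n)^{1+o(1)}$, and a constant ratio requires size $2^{n^{1-o(1)}}$. The ratio~\eqref{eq:tradeoff} is attained by enumerating the beginning of the cascade, without using FKG at all. The result concerns this method of proof, and is not a lower bound for arbitrary algorithms.

\section{Background}
We recall the model in its live-arc form, together with the bound of~\cite{akl}.

\begin{definition}[Independent Cascade Model]
Let $G=(V,E)$ be a directed graph with $|V|=n$, and let $\emptyset\ne S_0\subseteq V$. In $IC(G,{\cal P},S_0)$, each edge $(u,v)$ is \emph{open} independently with probability ${\cal P}_{uv}$. The infected set $S$ consists of the nodes reachable from $S_0$ by open paths. The \emph{influence} is $\sigma(S_0)=\E|S|$.
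\end{definition}

We call the edges with probability strictly between $0$ and $1$ \emph{variables}, and regard the others as fixed. More generally, $X$ denotes a finite set of variables, and the \emph{configuration} $\omega\subseteq X$ contains each $x$ independently with probability $p_x$. A set is open if it is contained in $\omega$. A function $h$ on $2^X$ is \emph{increasing} if $h(A)\le h(A')$ whenever $A\subseteq A'$. We write $a\oplus b=1-(1-a)(1-b)$.

\begin{thm}[Harris--FKG Inequality~\cite{harris,fkg}]\label{thm:fkg}
If $h_1$ and $h_2$ are increasing, then $\E[h_1h_2]\ge \E h_1\,\E h_2$. Equivalently, $\E[h_1\oplus h_2]\le \E h_1\oplus \E h_2$.
\end{thm}

Suppose that there is one seed $s$. Let $A_l(v)$ be the event that an open path of length $l$ leads from $s$ to $v$, and $A_l(u\to v)$ the event that an open path of length $l+1$ from $s$ ends with the edge $(u,v)$. NB-UB uses the exact probabilities of these events for $l=0$ and at the seed. Elsewhere it sets
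\begin{equation}\label{eq:nb}
\ub_l(v)=\bigoplus_{u\in N^-(v)}\ub_{l-1}(u\to v),\qquad
\ub_l(v\to y)={\cal P}_{vy}\bigoplus_{u\in N^-(v)\setminus\{y\}}\ub_{l-1}(u\to v),
\end{equation}
where $N^-(v)$ is the set of in-neighbors of $v$. Its output is $\sum_v\bigoplus_{l<n}\ub_l(v)$.

\section{Limits of FKG upper bounds on the influence}
In this section, we first define FKG derivations. We then construct a gadget whose transmission probability is slightly overestimated by every small derivation, and amplify this error until the bound is nearly trivial. The last subsection gives the matching upper bound.

\subsection{FKG derivations}

\begin{definition}[FKG Derivation]
A \emph{line} $(h,a)$ consists of an increasing function $h:2^X\to[0,1]$ and a number $a\in[0,1]$. A \emph{derivation} is a sequence of lines, each obtained from earlier lines $(h_j,a_j)$ by one of the following rules.
\begin{itemize}[leftmargin=1.6cm,itemsep=1pt]
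\item[\textnormal{(Lin)}] $h\le d_0+\sum_jd_jh_j$ and $a=d_0+\sum_jd_ja_j$, where all coefficients are nonnegative and the sum may be empty.
\item[\textnormal{(FKG)}] $h\le h_1\oplus h_2$ and $a=a_1\oplus a_2$.
\item[\textnormal{(Ind)}] For some $U\subseteq X$, $h(A)\le h_1(A\cap U)\,h_2(A\setminus U)$ for all $A$, and $a=a_1a_2$.
\item[\textnormal{(Cond)}] For some $x\in X$, $h(A\cup\{x\})\le h_1(A)$ and $h(A)\le h_0(A)$ for all $A\not\ni x$, and $a=p_xa_1+(1-p_x)a_0$.
\end{itemize}
The \emph{size} is the number of lines. A derivation \emph{bounds the influence by $na$} if it contains the line $(|S|/n,a)$.
\end{definition}
\noindent The functions need not have short descriptions, and the inequalities between them need not be easy to check. A line may be reused, and the whole derivation may be tailored to the network.

\begin{lemma}\label{lem:sound}
Every line of a derivation satisfies $\E h\le a$.
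\end{lemma}
\begin{proof}
Use induction, with Theorem~\ref{thm:fkg} for (FKG). For (Ind) and (Cond), use independence and the fact that removing variables from $\omega$ cannot increase $h_j(\omega)$.
\end{proof}

\begin{lemma}\label{lem:capture}
With one seed, NB-UB is given by a derivation of size $O(n^4)$. If an increasing $h:2^X\to[0,1]$ depends on $j$ variables, then $(h,\E h)$ has a derivation of size less than $2^{j+1}$.
\end{lemma}
\begin{proof}
Pair the indicators of $A_l(v)$ and $A_l(u\to v)$ with $\ub_l(v)$ and $\ub_l(u\to v)$. Each $\oplus$ in NB-UB is an application of (FKG) to a union of events. The event $A_l(v\to y)$ requires that $(v,y)$ be open and that $\bigcup_{u\ne y}A_{l-1}(u\to v)$ occur without this edge. So the factor ${\cal P}_{vy}$ in~\eqref{eq:nb} is an application of (Cond) with $(h_0,a_0)=(0,0)$, or of (Lin) if the edge is fixed. The initial messages are obtained in the same way, and the final sum is (Lin). For the second claim, apply (Cond) along a complete decision tree.
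\end{proof}

\noindent{\bf Remark.} The tunable upper bound of~\cite{akl} starts~\eqref{eq:nb} from exact probabilities of increasing events, so it is also a derivation. Indexing the events by the last $r$ edges of a path gives $r$-nonbacktracking bounds, of size $n^{O(r)}$. Using paths of length at most $l$ gives dynamic message passing~\cite{ls}.

\subsection{The de Bruijn gadget}
Let $w$ be a sufficiently large integer. Until Section~\ref{sec:amp}, $o(1)$ refers to $w\to\infty$ and is uniform over derivations. Set
\[
B=4^w,\quad p=B^{-2},\quad \ell=4w(w-6),\quad m=2^\ell,\quad \lambda=mp^w=B^{-12},\quad \Lambda=B\lambda,\quad R=m/B .
\]
We often use that $3^w$ times any fixed polynomial in $w$ is $o(B)$.

The de Bruijn graph on $\{0,1\}^\ell$ has $2m$ arcs $u\to v$, where $v$ is obtained by deleting the first bit of $u$ and appending a bit. The length-$\ell$ windows of a uniformly random string form a walk in which each vertex and each arc is uniform.

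\begin{definition}[Gadget]
The variables are $Y=\{0,1\}^\ell\times[w]$, each open with probability $p$. A \emph{term} is a set $\{(u_1,1),\dots,(u_w,w)\}$ such that $u_{i+1}=u_i$ or $u_i\to u_{i+1}$ for each $i<w$. The \emph{column} of $u$ is the term $C_u=\{u\}\times[w]$. Let $g$ be the indicator that some term is open, and let $q=\E g$.
\end{definition}

The function $g$ is the source-to-sink connectivity of an acyclic network with at most $4wm$ nodes and in- and out-degrees at most three. To build it, make each variable an edge of probability $p$. With edges of probability one, join the head of $(u,i)$ to the tail of $(v,i+1)$ when $v=u$ or $u\to v$, and join the source and the sink to the first and last layers by binary trees.

Each variable lies in at most $3^w$ terms. Let $\Gamma(A)$ be the union of the terms that meet $A$, so that $|\Gamma(A)|\le |A|w3^w$. Among $r$ disjoint sets of size $j$,
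\begin{equation}\label{eq:disjoint}
\prob(\text{at least one is open})\ge\tfrac12\min(1,rp^j).
\end{equation}
These two facts give $\lambda/2\le q\le 3^w\lambda$.

For an arc $u\to v$ with $u\neq v$, let $t_i$ be the term that uses $u$ in the first $w-i$ layers and $v$ in the last $i$. We call $(t_{i-1},t_i)$, for $i\in[w]$, the \emph{$i$-th step} of the arc. The steps lead from $C_u$ to $C_v$, and loops have no steps. For a step $(t,t')$, the set $t\cup t'$ has $w+1$ elements and contains no terms other than $t$ and $t'$. Each variable lies in $t\cup t'$ for at most $4w$ steps.

The reason for this design is as follows. A derivation that treats the two terms of a step separately counts their joint occurrence twice. It can avoid this by conditioning, but it must then remember the outcomes. The de Bruijn graph has no small balanced cut, so there are too many outcomes to remember.

\subsection{Unrolling a derivation}
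In this subsection and the next, fix $\theta_0\ge0$ and $\theta_1>0$ with $\theta_0+\theta_1\le1$. We assume, for a contradiction, that a derivation over $Y$ of size at most $2^{m/B^6}$ contains a line
\begin{equation}\label{eq:assume}
(\theta_0+\theta_1g,\ a^*)\qquad\text{with}\qquad a^*<\theta_0+\theta_1(q+\lambda^2).
\end{equation}

\begin{definition}
A \emph{pair} $(k,b)$ consists of a nonnegative increasing function $k$ and a number $b\ge\E k$. Let $\alpha(k)$ be the $(3m/4)$-th largest of the $m$ values $k(C_u)$. The pair is \emph{heavy} if $b\ge\Lambda\alpha(k)$, and \emph{light} otherwise. The pair of a line $(h,a)$ is $(h-\beta,a-\beta)$, where $\beta=h(\emptyset)$.
\end{definition}
\noindent The constant pair $(1,1)$ is heavy. The next lemma shows that products are heavy as well.

\begin{lemma}\label{lem:product}
Let $(k_1,b_1)$ and $(k_2,b_2)$ be pairs of lines, let $U\subseteq Y$, and put $k_\times(A)=k_1(A\cap U)k_2(A\setminus U)$. Then $(k_\times,b_1b_2)$ is a heavy pair.
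\end{lemma}
\begin{proof}
Independence gives $\E k_\times\le b_1b_2$. We may assume that $\alpha=\alpha(k_\times)>0$. Since $k_1(\emptyset)=k_2(\emptyset)=0$, every column with $k_\times(C_u)\ge\alpha$ has $1\le|C_u\cap U|\le w-1$. At least $3m/(4w)$ of these columns have the same value $j=|C_u\cap U|$. Let $y>0$ be a median of $k_1(C_u\cap U)$ over them, and let $r=m/(3w)$. At least $r$ of them have $k_1(C_u\cap U)\ge y$, and at least $r$ have $k_2(C_u\setminus U)\ge\alpha/y$. By~\eqref{eq:disjoint},
\[
b_1b_2\ge\frac\alpha4\min(1,rp^j)\min(1,rp^{w-j})\ge\frac\alpha4\,rp^{w-1}=\frac{\alpha\lambda B^2}{12w}\ge\Lambda\alpha .
\]
The second inequality uses $rp^{w-1}\le1$ and $r\ge1/p$.
\end{proof}

We now unroll the derivation into a finite tree. A node $\gamma$ carries a pair $(k_\gamma,b_\gamma)$, a coefficient $c_\gamma\ge0$, a set $Q_\gamma$ of \emph{queried} variables, and an event $\tau_\gamma$ that prescribes their states. Its \emph{weight} is $W_\gamma=c_\gamma\prob(\tau_\gamma)$. The root carries the pair of the line~\eqref{eq:assume}, with coefficient $1/\theta_1$ and no queried variables.

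A node is a leaf if its pair is heavy or if $|Q_\gamma|=R$. Any other node carries the pair $(k,b)$ of a line, and its children depend on the rule that produced this line. Below, a subscript $j$ refers to the premise $(h_j,a_j)$. The coefficient of a child is $c_\gamma$ times the stated factor, and the child inherits $Q_\gamma$ and $\tau_\gamma$ unless we say otherwise.
\begin{itemize}[leftmargin=1.6cm,itemsep=1pt]
\item[(Lin)] Each $(k_j,b_j)$ with factor $d_j$, and $(1,1)$ with factor $d_0+\sum_jd_j\beta_j-\beta$.
\item[(FKG)] $(k_1,b_1)$, $(k_2,b_2)$ and $(1,1)$, with factors $1-\beta_2$, $1-\beta_1$ and $(\beta_1\oplus\beta_2)-\beta$.
\item[(Ind)] $(k_1,b_1)$, $(k_2,b_2)$, $(k_\times,b_1b_2)$ and $(1,1)$, with factors $\beta_2$, $\beta_1$, $1$ and $\beta_1\beta_2-\beta$.
\item[(Cond)] For each $i\in\{0,1\}$, the pairs $(k_i,b_i)$ and $(1,1)$, with factors $1$ and $\beta_i-\beta$. If $x\notin Q_\gamma$, these two children add $x$ to the queried set, as open if $i=1$ and as closed if $i=0$. If $x\in Q_\gamma$, their factors are instead multiplied by $p$ if $i=1$ and by $1-p$ if $i=0$.
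\end{itemize}
Evaluating the rules at $\emptyset$ shows that all factors are nonnegative. For the first three rules, expanding $h_j=\beta_j+k_j$ gives
\begin{equation}\label{eq:split}
c_\gamma k\le\sum_{\gamma'\text{ child of }\gamma}c_{\gamma'}k_{\gamma'},
\end{equation}
and for (FKG) this remains true with $k+k_1k_2$ in place of $k$. For (Cond) and $A\not\ni x$,
\begin{equation}\label{eq:splitc}
k(A\cup\{x\})\le k_1(A)+\beta_1-\beta,\qquad k(A)\le k_0(A)+\beta_0-\beta .
\end{equation}

Let $\xi$ be an independent copy of $\omega$, and put $\omega_\gamma=(\omega\setminus Q_\gamma)\cup(\xi\cap Q_\gamma)$. Given $\omega\in\tau_\gamma$, the configuration $\omega_\gamma$ has the unconditioned law of $\omega$. Define
\[
H_\gamma(\omega)=c_\gamma\1[\omega\in\tau_\gamma]\,\E_\xi k_\gamma(\omega_\gamma),\qquad
H=\sum_{\gamma\text{ leaf}}H_\gamma,\qquad D=\sum_{\gamma\text{ leaf}}W_\gamma b_\gamma .
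\]
Then $\E H_\gamma=W_\gamma\E k_\gamma$, and so $\E H\le D$.

\begin{lemma}\label{lem:account}
We have $D\le4q$ and $\E H-q\le B^2\lambda^2$.
\end{lemma}
\begin{proof}
Replacing a node by its children preserves $\sum W_\gamma b_\gamma$, except that at an (FKG) node the sum increases by $W_\gamma b_1b_2$. By~\eqref{eq:split} and~\eqref{eq:splitc}, it does not decrease $\sum W_\gamma\E k_\gamma$, and at an (FKG) node this sum increases by at least $W_\gamma\E[k_1k_2]$. With sums over the internal (FKG) nodes, we obtain
\begin{equation}\label{eq:tele}
D\le q+\lambda^2+\sum_\gamma W_\gamma b_1b_2,\qquad \sum_\gamma W_\gamma\E[k_1k_2]\le \E H-q\le D-q .
\end{equation}

Consider one such node. Suppose first that both premises have light pairs. At least $m/2$ columns have $k_1k_2\ge\alpha(k_1)\alpha(k_2)$, so $\E[k_1k_2]\ge\alpha(k_1)\alpha(k_2)\lambda/4$ by~\eqref{eq:disjoint}. Since $\Lambda^2\le\lambda/8$, this gives $b_1b_2\le\frac12\E[k_1k_2]$.

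Otherwise, say $(k_2,b_2)$ is heavy, so that the corresponding child $\gamma'$ is a leaf. The node itself is light, so $a-\beta<\Lambda\alpha(k)\le\Lambda(1-\beta)$. Hence
\[
(1-a_1)(1-\beta_2)\ge1-a>(1-\Lambda)(1-\beta)\ge(1-\Lambda)(1-\beta_1)(1-\beta_2).
\]
It follows that $b_1\le\Lambda(1-\beta_1)$, and therefore $W_\gamma b_1b_2\le\Lambda W_{\gamma'}b_{\gamma'}$.

Substituting both cases in~\eqref{eq:tele} gives $D\le q+\lambda^2+\frac12(D-q)+\Lambda D$, that is, $D-q\le2\lambda^2+2\Lambda D$. Thus $D\le4q$, and then $D-q\le2\lambda^2+8\Lambda q\le B^2\lambda^2$.
\end{proof}

Next, we follow an open term down the tree to see which leaf accounts for it.

\begin{lemma}\label{lem:descent}
For each configuration $\omega$ and term $t\subseteq\omega$, there is a random \emph{descent} from the root to a leaf whose endpoint has a law $\nu_{\omega,t}$ with
\begin{equation}\label{eq:descent}
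\nu_{\omega,t}(\gamma)\le c_\gamma\1[\omega\in\tau_\gamma]\,k_\gamma(t\setminus Q_\gamma)\le H_\gamma(\omega).
\end{equation}
Each move depends on $\omega$ only through the state of the variable, if any, that it adds to the queried set.
\end{lemma}
\begin{proof}
Give a node the score $c_\gamma\1[\omega\in\tau_\gamma]k_\gamma(t\setminus Q_\gamma)$. The root has score $1$. We claim that the score of an internal node is at most the total score of its children. For the first three rules, this is~\eqref{eq:split}. For (Cond), apply~\eqref{eq:splitc} with $A=t\setminus(Q_\gamma\cup\{x\})$. If $x\notin Q_\gamma$, use the inequality that matches the state of $x$ in $\omega$, noting that $x\notin\omega$ implies $x\notin t$. If $x\in Q_\gamma$, both right-hand sides are at least $k(A)$, and we average them.

Now move to each child with probability proportional to its score. By induction, the probability of visiting a node is at most its score. The second inequality in~\eqref{eq:descent} holds because $t\setminus Q_\gamma\subseteq\omega_\gamma$.
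\end{proof}

Summing~\eqref{eq:descent} over the leaves shows that $H\ge g$. If $\omega$ contains two terms $t$ and $t'$, summing the larger of the two laws gives
\begin{equation}\label{eq:tv}
H(\omega)\ge1+\tv(\nu_{\omega,t},\nu_{\omega,t'}),
\end{equation}
where $\tv$ is the total variation distance.

\subsection{A lower bound for the gadget}
By Lemma~\ref{lem:account} and~\eqref{eq:tv}, the two terms of a typical step descend in almost the same way. We extend this to distant columns with canonical paths~\cite{js}, routed through a random midpoint as in~\cite{vb}.

Draw $\omega$ at random and run the descent for the term $C_u$ in the configuration $\omega\cup C_u$. Let $f_\gamma(u)$ be the probability that it ends at the leaf $\gamma$ without querying a variable of $C_u$, and let $\bar f_\gamma$ be the average of $f_\gamma(u)$ over $u$. By~\eqref{eq:descent},
\begin{equation}\label{eq:f}
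f_\gamma(u)\le W_\gamma k_\gamma(C_u).
\end{equation}

\begin{lemma}\label{lem:spread}
With sums over the leaves, $\sum_\gamma\bar f_\gamma=1-o(1)$ and $\sum_\gamma\big(\bar f_\gamma-W_\gamma\alpha(k_\gamma)\big)_+=o(1)$.
\end{lemma}
\begin{proof}
Let $u,z,v\in\{0,1\}^\ell$ be independent and uniform. The windows of the string $uzv$ form a walk of $2\ell$ arcs from $u$ to $v$. Let $\Pi$ be the union of the columns of these windows. For a term $t\subseteq\Pi$, run its descent in $\omega\cup t$ with $\omega$ random, and stop when it reaches a leaf or is about to query a variable of $\Pi$. Let $\pi_t$ be the law of the stopping node, given $u,z,v$.

Let $(t,t')$ be a step of an arc of the walk. The stopped descents never read $\Pi$, so both may be run in $\omega^+=\omega\cup t\cup t'$. The stopping node is determined by the endpoint of the full descent. Hence~\eqref{eq:tv} gives $\tv(\pi_t,\pi_{t'})\le\E\min(1,H(\omega^+)-1)$.

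Let $N$ denote the number of open terms. We have $N(\omega^+)\le(w+1)3^w\le B$ unless $\omega$ contains a term disjoint from $t\cup t'$. Therefore
\[
\tv(\pi_t,\pi_{t'})\le q+p^{-w-1}\,\E\big[(H-g)\,\1[N\le B]\,\1[t\subseteq\omega]\big].
\]
For fixed $i$, a term is the first member of the $i$-th step of at most two arcs. Averaging over a uniform arc and using Lemma~\ref{lem:account}, the expected distance across its $i$-th step is at most
\[
q+\frac{2B\cdot B^2\lambda^2}{2mp^{w+1}}=q+B^{-7}.
\]
The walk has at most $2\ell w$ steps, so $\E\,\tv(\pi_{C_u},\pi_{C_v})=o(1)$.

The full descent for $C_u$ queries at most $R$ variables and is independent of $zv$. It therefore queries a variable in the column of a window of $zv$ with probability at most $(\ell+1)R/m=o(1)$. In the same way, the descent for $C_v$ is stopped by a window of $uz$ with probability $o(1)$. Since the two stopped laws are close, both descents reach a leaf with probability $1-o(1)$. At a leaf, $\pi_{C_u}(\gamma)\le f_\gamma(u)$ and $\pi_{C_v}(\gamma)\le f_\gamma(v)$. Thus
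\[
1-o(1)\le\sum_\gamma\E\min\big(f_\gamma(u),f_\gamma(v)\big)\le\sum_\gamma\bar f_\gamma\le1 .
\]
This proves the first claim, and shows that $\sum_\gamma\E(f_\gamma(u)-f_\gamma(v))_+=o(1)$.

By~\eqref{eq:f}, at least a quarter of all $v$ satisfy $f_\gamma(v)\le W_\gamma\alpha(k_\gamma)$. As $u$ and $v$ are independent, Jensen's inequality gives $\E(f_\gamma(u)-f_\gamma(v))_+\ge\frac14(\bar f_\gamma-W_\gamma\alpha(k_\gamma))_+$. The second claim follows.
\end{proof}

So far, the size of the derivation has played no role. It enters through a union bound over the lines, in the spirit of bottleneck counting~\cite{haken}. Let $(k,b)$ be the light pair of a line, and write $\alpha=\alpha(k)>0$. We call $k$ \emph{flat} if at most $R/(4w)$ columns have $k(C_u)<\alpha/2$. We call a step $(t,t')$ \emph{steep} for $k$ if $k(t')-k(t)\ge\alpha/(2\ell w)$.

\begin{lemma}\label{lem:steep}
If $k$ is not flat, there is a family ${\cal F}_k$ of $m/B^3$ steep steps whose sets $\Gamma(t\cup t')$ are pairwise disjoint.
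\end{lemma}
\begin{proof}
For independent uniform $u$ and $v$, we have $k(C_u)<\alpha/2$ and $k(C_v)\ge\alpha$ with probability at least $3/(16wB)$. In that case, one of the $\ell$ arcs of the walk along $uv$ has a steep step. Each of these arcs is uniform, so there are at least $m/(3w\ell B)$ steep steps.

If $\Gamma(A)$ meets $\Gamma(A')$, then $A'$ meets $\Gamma(\Gamma(A))$. So each step conflicts with at most $4w\cdot(w+1)w^29^w$ steps. Since $B^2=16^w$, a greedy choice gives the family.
\end{proof}

Fix these families. A step $(t,t')$ is \emph{marked} in $\omega$ if $\omega\cap\Gamma(t\cup t')=t\setminus t'$. A configuration is \emph{generic} if it has at most $2pwm$ elements and marks at least $pm/(4B^3)$ steps of every family ${\cal F}_k$. A leaf $\gamma$ is \emph{good} if its pair is light, $\tau_\gamma$ contains a generic configuration, and $\E[g\mid\tau_\gamma]\le1/4$. A good leaf carries the pair of a line and has $|Q_\gamma|=R$.

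\begin{lemma}\label{lem:good}
We have $\sum_{\gamma\textnormal{ good}}W_\gamma\alpha(k_\gamma)\ge1-o(1)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:spread}, it suffices to show that the other leaves have total $\bar f$-mass $o(1)$. For the heavy leaves, this follows from Lemma~\ref{lem:spread} and
\[
\sum_{\gamma\text{ heavy}}W_\gamma\alpha(k_\gamma)\le D/\Lambda\le4(3/4)^w.
\]

Given that the descent defining $f_\gamma(u)$ ends at $\gamma$ without querying $C_u$, the law of $\omega$ is $\prob(\cdot\mid\tau_\gamma)$, because only the variables of $Q_\gamma$ have been read. Hence every event ${\cal A}$ satisfies
\begin{equation}\label{eq:honest}
\sum_\gamma\bar f_\gamma\,\prob({\cal A}\mid\tau_\gamma)\le\prob({\cal A}).
\end{equation}
In particular, the leaves with $\E[g\mid\tau_\gamma]>1/4$ have mass at most $4q$.

The steps of one family are marked independently, each with probability at least $p/2$. By the Chernoff bound, $\omega$ fails to be generic with probability at most
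\[
e^{-pwm/3}+2^{m/B^6}e^{-m/(16B^5)}=o(1).
\]
By~\eqref{eq:honest}, the leaves whose event contains no generic configuration also have mass $o(1)$.
\end{proof}

It remains to show that every good leaf overcounts. When $g(\omega)=1$, let $T$ be a uniformly random open term of $\omega$. Define the \emph{excess} of a leaf by
\[
\eta_\gamma=k_\gamma(\omega_\gamma)-g(\omega)\,k_\gamma(T\setminus Q_\gamma),
\]
where the second term is zero if $g(\omega)=0$. Monotonicity gives $\eta_\gamma\ge0$. Summing the first inequality of~\eqref{eq:descent} with $t=T$ gives
\begin{equation}\label{eq:excess}
\E H-q\ge\sum_{\gamma\text{ leaf}}W_\gamma\,\E[\eta_\gamma\mid\tau_\gamma].
\end{equation}

\begin{lemma}\label{lem:excess}
Every good leaf satisfies $\E[\eta_\gamma\mid\tau_\gamma]\ge\alpha(k_\gamma)\lambda/B^8$.
\end{lemma}
\begin{proof}
Write $k=k_\gamma$ and $\alpha=\alpha(k)$, and condition on $\tau_\gamma$ throughout. Let $A$ be a column, or the set $t\cup t'$ of a step. Let ${\cal E}_A$ be the event that $\omega_\gamma\cap\Gamma(A)=A$ and that neither $\omega$ nor $\omega_\gamma$ contains a term disjoint from $A$. The requirement $A\subseteq\omega_\gamma$ is independent of the other requirements, which concern only variables outside $A$. Hence
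\[
\prob({\cal E}_A\mid\tau_\gamma)\ge p^{|A|}\big(1-p|\Gamma(A)|-\tfrac14-q\big)\ge p^{|A|}/2 .
\]
Each such $A$ contains a term, so disjoint sets $A$ give disjoint events.

\emph{Case 1: $k$ is flat.} The set $Q_\gamma$ meets at least $R/w$ columns. Discard those with $k(C_u)<\alpha/2$. Discard also those for which $\tau_\gamma$ declares some variable of $\Gamma(C_u)$ open. Since $\tau_\gamma$ contains a generic configuration, the latter number at most $2pwm\cdot w3^w\le R/(4w)$. So at least $R/(2w)$ columns remain.

For a remaining column, on ${\cal E}_{C_u}$ the set $\omega\cap\Gamma(C_u)=C_u\setminus Q_\gamma$ has fewer than $w$ elements. Thus $g(\omega)=0$, and $\eta_\gamma\ge k(C_u)\ge\alpha/2$. It follows that
\[
\E[\eta_\gamma\mid\tau_\gamma]\ge\frac R{2w}\cdot\frac{p^w}2\cdot\frac\alpha2=\frac{\alpha\lambda}{8wB}\ge\frac{\alpha\lambda}{B^8}.
\]

\emph{Case 2: $k$ is not flat.} Fix a generic configuration in $\tau_\gamma$, and a step $(t,t')\in{\cal F}_k$ that it marks. Put $A=t\cup t'$ and $\{x\}=t\setminus t'$. The event $\tau_\gamma$ declares $x$ open if it is queried, and declares all other queried variables of $\Gamma(A)$ closed. So on ${\cal E}_A$ we have $x\in\omega$ and $\omega\cap\Gamma(A)\subseteq A$.

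The set of open terms of $\omega$ is then $\emptyset$, $\{t\}$ or $\{t,t'\}$, while $\omega_\gamma\supseteq t'$. In each case, $\eta_\gamma\ge k(t')-k(t)$ with probability at least $1/2$ over $T$. Summing over the marked steps,
\[
\E[\eta_\gamma\mid\tau_\gamma]\ge\frac{pm}{4B^3}\cdot\frac{p^{w+1}}2\cdot\frac12\cdot\frac\alpha{2\ell w}=\frac{\alpha\lambda}{32\ell wB^7}\ge\frac{\alpha\lambda}{B^8}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:gadget}
There is a constant $w_0$ such that the following holds for $w\ge w_0$ and all $\theta_0,\theta_1\ge0$ with $\theta_0+\theta_1\le1$. If a derivation over $Y$ of size at most $2^{m/B^6}$ contains a line $(\theta_0+\theta_1g,a)$, then $a\ge\theta_0+\theta_1(q+\lambda^2)$.
\end{thm}
\begin{proof}
If $\theta_1=0$, this is Lemma~\ref{lem:sound}. Otherwise, assume~\eqref{eq:assume}. Inequality~\eqref{eq:excess} and Lemmas~\ref{lem:good} and~\ref{lem:excess} give $\E H-q\ge(1-o(1))\lambda B^{-8}$. Lemma~\ref{lem:account} gives $\E H-q\le\lambda B^{-10}$. For large $w$, this is a contradiction.
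\end{proof}

\subsection{Amplifying the gap}\label{sec:amp}
In a network with many gadgets, a line may involve all of them at once. The next lemma shows that this does not help: a small derivation behaves as if each gadget were an edge of probability at least $q+\lambda^2$.

\begin{lemma}\label{lem:compose}
Let $w\ge w_0$, let $g_1,\dots,g_M$ be copies of $g$ on disjoint sets $Y_1,\dots,Y_M$, and let $Z_0$ be the set of all other variables. Let $F:\{0,1\}^M\times2^{Z_0}\to[0,1]$ be increasing. Suppose that a derivation of size $s$ contains a line $(h^*,a^*)$ with $h^*\ge F(g_1,\dots,g_M,\omega\cap Z_0)$, and that $s\,2^{wM+|Z_0|}<2^{m/B^6}$. Then
\[
a^*\ge\E F(z_1,\dots,z_M,\omega\cap Z_0),
\]
where the $z_i$ are Bernoulli$(q+\lambda^2)$ variables, independent of each other and of $\omega$.
\end{lemma}
\begin{proof}
We use induction on $M$. The case $M=0$ is Lemma~\ref{lem:sound}. For $M\geq1$, let $Z$ be the set of variables outside $Y_M$. To each line $(h,a)$ we assign an increasing function $h':2^Z\to[0,1]$, according to the rule that produced the line.
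\begin{itemize}[leftmargin=0.6cm,itemsep=1pt]
\item[$\cdot$] For (Lin), $h'=\min(1,d_0+\sum_jd_jh_j')$. For (FKG), $h'=h_1'\oplus h_2'$.
\item[$\cdot$] For (Ind), $h'(\zeta)=h_1'(\zeta\cap U)\,h_2'(\zeta\setminus U)$.
\item[$\cdot$] For (Cond) on $x\in Y_M$, $h'=ph_1'+(1-p)h_0'$.
\item[$\cdot$] For (Cond) on $x\in Z$ and $\zeta\not\ni x$, $h'(\zeta\cup\{x\})=h_1'(\zeta)$ and $h'(\zeta)=\min(h_0'(\zeta),h_1'(\zeta))$.
\end{itemize}
We use these functions in two ways.

First, the lines $(h',a)$ form a derivation over $Z$ of size $s$. Each uses its original rule, except that (Cond) on $Y_M$ becomes (Lin).

Second, fix $\zeta^\circ\subseteq Z$. Consider the lines $(h(\zeta\cup\cdot\,),h'(\zeta))$ over $Y_M$, for all original lines and all $\zeta\subseteq\zeta^\circ$. They form a derivation of size at most $s2^{|\zeta^\circ|}$, since the definition of $h'(\zeta)$ refers only to subsets of $\zeta$. Here (Cond) on $Z$ becomes (Lin) with one premise, a value truncated to $1$ follows from (Lin) with no premise, and the other rules are unchanged.

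Now let $\zeta\subseteq Z$ be arbitrary. Obtain $\zeta^\circ\subseteq\zeta$ by keeping $\zeta\cap Z_0$ and one open term of each $Y_i$, $i<M$, that has one. Then $|\zeta^\circ|\le wM+|Z_0|$, and the values of $g_1,\dots,g_{M-1}$ are unchanged. With these values and $\zeta\cap Z_0$ substituted, $F$ takes the form $\theta_0+\theta_1g_M$. One more use of (Lin) in the second derivation gives the line $(\theta_0+\theta_1g_M,(h^*)'(\zeta^\circ))$. By Theorem~\ref{thm:gadget},
\[
(h^*)'(\zeta)\ge(h^*)'(\zeta^\circ)\ge\theta_0+\theta_1(q+\lambda^2)=\E_{z_M}F\big(g_1(\zeta),\dots,g_{M-1}(\zeta),z_M,\zeta\cap Z_0\big).
\]
The induction hypothesis, applied to the first derivation and $\E_{z_M}F$, completes the proof.
\end{proof}

We separate $q$ from $q+\lambda^2$ by the amplification of Moore and Shannon~\cite{ms}, with the four-copy iteration used by Valiant~\cite{valiant}.

\begin{thm}\label{thm:main}
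There is a constant $\kappa$ such that, for all integers $n\ge4$ and $\log_2n\le K\le n$, there is a model $IC(G,{\cal P},S_0)$ with the following properties.
\begin{itemize}[leftmargin=0.6cm,itemsep=1pt]
\item[$\cdot$] $G$ is acyclic, with $n$ nodes and in- and out-degrees at most three, and $|S_0|=1$.
\item[$\cdot$] $\sigma(S_0)\le K\,2^{\kappa\sqrt{\log_2K}}$.
\item[$\cdot$] No derivation of size at most $2^K$ bounds the influence by less than $n/4$.
\end{itemize}
\end{thm}
\begin{proof}
We combine two-terminal networks in series and in parallel using edges of probability one, with a new source and sink for each parallel combination. This preserves acyclicity and the degree bounds.

Let $\varphi=(\sqrt5-1)/2$, and choose $\rho\in(0,\varphi)$ with $\rho\oplus(q+\lambda^2/2)=\varphi$. Let ${\cal N}_0$ be the gadget in parallel with an edge of probability $\rho$. It transmits with probability at most $\varphi-\lambda^2/6$. If the gadget is replaced by an edge of probability $q+\lambda^2$, it transmits with probability at least $\varphi+\lambda^2/6$.

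Let ${\cal N}_{j+1}$ consist of two parallel branches, each made of two copies of ${\cal N}_j$ in series. This maps a transmission probability $y$ to $\psi(y)=y^2\oplus y^2$. We have $\psi(y)<y$ on $(0,\varphi)$, $\psi(y)>y$ on $(\varphi,1)$, and $\psi'(\varphi)=4\varphi^2>1$. So $O(\log(1/\lambda))=O(w)$ iterations bring the two probabilities below $1/2$ and above $7/8$, respectively. As $1-\psi(y)\le4(1-y)^2$, another $O(\log\ell)$ iterations bring the second above $1-1/m$. Call the resulting network ${\cal N}_J$, with $J=O(w)$, a \emph{stage}. It has $4^J$ gadgets, $4^J$ further variables, and $n_1\le2^{O(w)}m$ nodes.

Let $L=\lceil\log_2n\rceil\le K$. There is a constant $\kappa_1$ such that $m\ge2^{\kappa_1w}K$ implies
\begin{equation}\label{eq:budget}
K+(w+1)L4^J<m/B^6 .
\end{equation}
Take the least $w\ge w_0$ with $m\ge2^{\kappa_1w}K$. Since $\log_2m=4w(w-6)$, minimality gives $w=O(\sqrt{\log K})$ and $m\le2^{O(w)}K$. Hence $n_1\le K2^{O(\sqrt{\log K})}$.

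If $n<2Ln_1$, then $L=O(\log K)$, and so $n\le K2^{O(\sqrt{\log K})}$. In this case a directed path with all probabilities one, seeded at its first node, has the required properties by Lemma~\ref{lem:sound}.

Otherwise, connect $L$ stages in series and make the first source the seed. Attach the remaining nodes, of which there are at least $n/2$, to the last sink as a path with all probabilities one. Each stage transmits with probability at most $1/2$, so
\[
\sigma(S_0)\le\sum_{i\ge0}2^{-i}n_1+2^{-L}n\le2n_1+1 .
\]
Let $F$ be one half of the indicator that the last sink is infected, viewed as a function of the gadgets and the further variables. Then $|S|/n\ge F$. By~\eqref{eq:budget}, Lemma~\ref{lem:compose} applies with $M=|Z_0|=L4^J$. Every line $(|S|/n,a)$ in a derivation of size at most $2^K$ therefore has $a\ge\frac12(1-1/m)^L\ge\frac14$.
\end{proof}

\subsection{A matching tunable bound}
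Finally, we show that Theorem~\ref{thm:main} is nearly tight. The bound enumerates the cascade until $j$ nodes are infected, and then assumes that every node will be.

\begin{thm}\label{thm:upper}
Let $G$ have out-degrees at most $\Delta$, and let $1\le j\le n$ be an integer. Some derivation of size less than $2^{\Delta j+1}$, using only \textnormal{(Lin)} and \textnormal{(Cond)}, bounds the influence of $IC(G,{\cal P},S_0)$ by at most $(n/j)\,\sigma(S_0)$.
\end{thm}
\begin{proof}
Build a decision tree that keeps the set of nodes known to be infected and tests an untested variable whose tail is in this set. Stop when the set has at least $j$ nodes, or when no such variable remains. Along any branch, the tested edges have fewer than $j$ distinct tails, so the depth is at most $\Delta j$.

Attach to each tree node the function $|S|/n$ with the tested variables fixed. At a leaf, use (Lin) with the constant $1$ if at least $j$ nodes are infected. Otherwise $S$ is determined, and we use the constant $|S|/n$. At the internal nodes, use (Cond). The resulting bound is
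\[
\E\big[|S|\,\1[|S|<j]\big]+n\,\prob(|S|\ge j)\le\frac nj\,\E|S| .\qedhere
\]
\end{proof}

\noindent{\bf Size versus accuracy:} For $\Delta=3$ and $K\ge4$, take $j=\lfloor(K-1)/3\rfloor$. By Theorems~\ref{thm:main} and~\ref{thm:upper}, for $\log_2n\le K\le n$ the worst-case ratio of derivations of size $2^K$ lies between $n/(4K2^{\kappa\sqrt{\log_2K}})$ and $O(n/K)$. This proves~\eqref{eq:tradeoff}.

\section{Conclusion}
We determined, up to a factor $K^{o(1)}$, the worst-case accuracy of FKG derivations of size $2^K$ on directed networks of out-degree at most three. Longer nonbacktracking memory and larger exact computations can help on particular networks. In the worst case, no combination of them within the four rules does substantially better than truncated enumeration.

The proof uses that all functions are increasing and that all coefficients are nonnegative. It does not cover inclusion--exclusion corrections or the general van den Berg--Kesten inequality. It also leaves open the corresponding questions for undirected networks and for lower bounds on the influence.

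\end{document}
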